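# Preconditioned primal-dual algorithms for saddle point problems: which non-symmetric preconditioners converge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Maulén and Peypouquet precondition the primal-dual iteration with an operator whose antisymmetric part is a multiple $\beta J$ of the coupling operator $J$. We ask which other antisymmetric parts are possible. Outside of very low dimension or rank, there are none: if a constant linear preconditioner keeps the iterates bounded for all convex data, its antisymmetric part is a multiple of $J$. We then find the possible multiples. Some elliptic symmetric part gives convergence exactly when $\beta>-1/2$, and every elliptic symmetric part does exactly when $\beta\ge-1/3$. The second threshold cannot be detected from the spectra of quadratic problems. In the whole range $\beta\ge -1/3$ we obtain weak convergence and a non-ergodic $o(1/\sqrt k)$ rate for the residual, allowing for smooth terms and computational errors.

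**Keywords:** Saddle point problem · Primal-dual algorithm · Non-symmetric preconditioner

## Introduction

Throughout, $A:\mathcal X\to\mathcal Y$ is a bounded linear map between real Hilbert spaces, and we look for saddle points of
$$\mathcal L(x,y)=f(x)+F(x)+\langle Ax,y\rangle-g(y)-G(y).$$
The functions $f,g$ are closed, proper and convex. The functions $F,G$ are convex, and their gradients have Lipschitz constants $L_F,L_G$. For $z=(x,y)\in\mathcal Z:=\mathcal X\times\mathcal Y$, write
$$h(z)=f(x)+g(y),\qquad H(z)=F(x)+G(y),\qquad Jz=(A^*y,-Ax).$$
The set $S$ of saddle points consists of the zeros of the maximally monotone operator $M=\partial h+\nabla H+J$. Many primal-dual methods take the form
$$P(z_{k+1}-z_k)+\partial h(z_{k+1})+\nabla H(z_k)+Jz_{k+1}\ni\varepsilon_{k+1},\tag{1}$$
where the *preconditioner* $P$ is a bounded linear operator and $\varepsilon_{k+1}$ is a computational error.

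**Symmetric and corrected preconditioners.** Call an operator $Q$ *elliptic* if it is bounded, self-adjoint, and satisfies $\langle Qz,z\rangle\ge c\|z\|^2$ for some $c>0$. For elliptic $P$, iteration (1) is a forward-backward method in the metric of $P$. This covers the algorithms of Chambolle and Pock [5], as observed by He and Yuan [11], and of Condat and Vũ [6, 17]. When $P$ is not symmetric, the general convergence theorems modify the iteration, by means of a projection, an extra forward step or a momentum term [4, 8, 12, 15].

Without such a correction, results are available for particular choices of $P$. The Chambolle–Pock method with step sizes $\tau,\sigma$ and extrapolation parameter $\theta$ corresponds to
$$P=\begin{pmatrix}\tau^{-1}I&-A^*\\-\theta A&\sigma^{-1}I\end{pmatrix}.\tag{2}$$
Banert, Upadhyaya and Giselsson [2] proved weak convergence and an ergodic rate for $\theta>1/2$ and $\tau\sigma\|A\|^2<4/(1+2\theta)$. Upadhyaya [16] treated $0<\theta\le1/2$ under a smaller bound.

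**Antisymmetric preconditioners.** Building on Luo [14] and on the dynamics of Apidopoulos, Molinari, Peypouquet and Villa [1], Guo, Maulén and Peypouquet [10] use
$$P_k=\begin{pmatrix}\alpha_kI&\beta_kA^*\\-\beta_kA&\delta_kI\end{pmatrix}\tag{3}$$
with positive coefficients that do not depend on $A$. They obtain non-ergodic rates for the primal-dual gap, and optimality of weak cluster points. Their convergence hypotheses force $\alpha_k/\beta_k\to0$ and $\delta_k/\beta_k\to0$, so constant coefficients are excluded.

The off-diagonal blocks of (3) make each step expensive. It is tempting to replace $A$ there by an approximation, or to add other antisymmetric terms. Yet in (2) and (3) alike, the antisymmetric part is a multiple of $J$, namely $\frac{\theta-1}2J$ and $\beta_kJ$. Is this forced, and which multiples work?

**Our contribution.** We show that it is forced for every constant linear preconditioner, even one tailored to $A$. For an elliptic symmetric part, we determine the possible multiples exactly. In particular, the algorithm of [10] with constant coefficients $\alpha,\delta>0$ and $\beta\in\mathbb R$ converges on every solvable problem if, and only if,
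$$\alpha>L_F/2,\qquad\delta>L_G/2,\qquad\beta\ge-1/3.$$
To our knowledge, neither the rigidity nor this characterization was known. The usual proof of a last-iterate rate relies on nonexpansiveness, which is not available here. We use instead a decreasing functional of the increments and of Bregman distances between iterates.

Section 1 states the results, and Sections 2–4 prove them. Section 5 treats approximations of $A$ under the variable coefficients of [10], and shows that the exponent in our rate is optimal.

## 1. Algorithm and main results

### 1.1 Rigidity of the antisymmetric part

**Definition 1.** Fix $A$, and consider (1) with $F=G=0$ and $\varepsilon_k\equiv0$. We call $P$ *stable* if, for all $f,g$ with $S\neq\emptyset$, every point has exactly one successor and every sequence of iterates is bounded. We call $P$ *admissible* if, in addition, every such sequence converges weakly to a point of $S$.

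If the symmetric part of $P$ is elliptic, then $P+J+\partial h$ is maximally and strongly monotone, so successors exist and are unique. The next condition is used only for necessity.

**Assumption 2.** $\dim\mathcal X\ge3$, $\dim\mathcal Y\ge3$ and $\operatorname{rank}A\ge2$.

**Theorem 3.** *Let Assumption 2 hold. If a bounded linear operator $P$ is stable, then*
$$\tfrac12(P-P^*)=\beta J\quad\text{for some }\beta\in\mathbb R.$$
*If $P$ is admissible, then $\beta>-1/2$.*

Nothing is assumed here about the symmetric part of $P$.

### 1.2 Convergence and non-ergodic rate

Set $\Lambda=\operatorname{diag}(L_FI,L_GI)$.

**Assumption 4.** $P=Q+\beta J$ with $Q$ elliptic, and one of the following holds:

- (a) $\beta\ge-1/3$ and $Q-\Lambda/2$ is elliptic;
- (b) $\beta=-b$ with $1/3<b<1/2$, $F=G=0$, and
$$s:=\|Q^{-1/2}JQ^{-1/2}\|<\frac{\sqrt{3(1-2b)}}{(1-b)(3b-1)}.$$

**Theorem 5.** *Let Assumption 4 hold, let $S\ne\emptyset$, and let $(z_k)$ satisfy (1).*

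*i) If $\sum_k\|\varepsilon_k\|<\infty$, then $(z_k)$ converges weakly to a point of $S$.*

*ii) If $\sum_k\sqrt k\,\|\varepsilon_k\|<\infty$, then $\operatorname{dist}(0,Mz_k)=o(1/\sqrt k)$. Moreover, for $k\ge1$,*
$$\operatorname{dist}(0,Mz_k)\le\frac C{\sqrt k}\Big(\operatorname{dist}(z_0,S)+\sum_{j\ge1}\sqrt j\,\|\varepsilon_j\|\Big),$$
*where $C$ depends only on $Q,\beta,A,L_F,L_G$.*

The rate carries over to the primal-dual gap, since convexity gives
$$\mathcal L(x_k,y)-\mathcal L(x,y_k)\le\operatorname{dist}(0,Mz_k)\,\|z_k-z\|\qquad\text{for all }z=(x,y)\in\operatorname{dom}h.$$

### 1.3 The exact range of the parameters

**Theorem 6.** *Let Assumption 2 hold, and let $K$ be a bounded antisymmetric operator on $\mathcal Z$.*

*i) $Q+K$ is admissible for some elliptic $Q$ if, and only if, $K=\beta J$ with $\beta>-1/2$.*

*ii) $Q+K$ is admissible for every elliptic $Q$ if, and only if, $K=\beta J$ with $\beta\ge-1/3$.*

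*iii) Let $\beta<-1/3$. For every elliptic $Q$ of sufficiently small norm, there are $f,g$ with $S\neq\emptyset$ for which the error-free iteration with $P=Q+\beta J$ and $F=G=0$ has exponentially growing iterates.*

**Corollary 7.** *Fix $L_F,L_G\ge0$, and use (3) with constant coefficients $\alpha,\delta>0$ and $\beta\in\mathbb R$. The error-free iterates converge weakly to a saddle point, for all spaces, all data with $S\ne\emptyset$ and all initial points, if and only if $\alpha>L_F/2$, $\delta>L_G/2$ and $\beta\ge-1/3$.*

*Proof.* Theorem 5 gives sufficiency, and Theorem 6 iii) gives the necessity of $\beta\ge-1/3$. For $A=0$, $f=0$ and $F=\frac{L_F}2\|\cdot\|^2$, we have $x_{k+1}=(1-L_F/\alpha)x_k$, so $\alpha>L_F/2$ is necessary. The same argument applies to $\delta$. ∎

**Example 8.** In finite dimension, let $H=0$ and $h(z)=\frac12\langle Nz,z\rangle$ with $N\succeq0$, and let $P=Q+\beta J$ with $Q$ elliptic. Taking the Hermitian product with an eigenvector shows that every eigenvalue of the iteration has the form
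$$\frac{q+i\beta t}{q+n+i(1+\beta)t},\qquad q>0,\quad n\ge0,\quad t\in\mathbb R.$$
If $\beta>-1/2$, this number equals $1$ or lies in the open unit disc, whatever $Q$ is. Spectral analysis therefore misses the divergence for $-1/2<\beta<-1/3$.

**Remark 9.** Two questions about the symmetric part remain open here. For $-1/2<\beta<-1/3$ we do not identify all the admissible $Q$, although Remark 14 shows that the bound in Assumption 4(b) has the right order as $\beta\uparrow-1/3$. Also, Theorem 5 does not cover non-elliptic symmetric parts, some of which are admissible by [2].

## 2. Proof of Theorem 3

Let $P$ be stable. We choose $f$ and $g$ so as to confine the iterates to a subspace on which the coupling is very weak.

Take linearly independent vectors $e_1,\dots,e_n$, each lying in $\mathcal X\times\{0\}$ or in $\{0\}\times\mathcal Y$. For an operator $T$, write $[T]=(\langle e_i,Te_j\rangle)_{i,j}$. Let $N$ be a symmetric positive semidefinite matrix that does not couple the two groups of indices. Define
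$$h\Big(\sum_i\xi_ie_i\Big)=\tfrac12\xi^\top N\xi,$$
and $h=+\infty$ outside the span. Then $h$ has the form $f(x)+g(y)$, and $0\in S$. On the span, the iteration reads
$$([P]+[J]+N)\,\xi_{k+1}=[P]\,\xi_k.\tag{4}$$
Successors are unique, so the matrix on the left is invertible for $N=\tau I$ and every $\tau\ge0$. Its determinant is positive for large $\tau$, and hence
$$\det([P]+[J])>0.\tag{5}$$

Now let $e_i=(p_i,0)$ for $i<n$ and $e_n=(0,q+t\hat q)$, where $q\ne0$ is orthogonal to every $Ap_i$ and $t$ is small. Then $[J]=tJ_0$ for a fixed matrix $J_0$. Write $[P]=P_t$. By (5), $\det P_0>0$.

**Lemma 10.** *Neither of the polynomials $\chi_\pm(\zeta)=\det(\zeta P_0+N\pm J_0)$ has a root with positive real part.*

*Proof.* Use (4) with $|t|N$ in place of $N$. As $t\to0^\pm$, the iteration matrix $T_t$ satisfies
$$\frac{T_t-I}{|t|}\longrightarrow-P_0^{-1}(N\pm J_0).$$
The eigenvalues of the limit are the roots of $\chi_\pm$. If one had positive real part, then $T_t$ would have an eigenvalue of real part greater than $1$ for some $t$. This contradicts stability. ∎

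*Proof of Theorem 3.* Decompose
$$\tfrac12(P-P^*)=\begin{pmatrix}K_1&B^*\\-B&K_2\end{pmatrix},$$
where $K_1$ and $K_2$ are antisymmetric.

*Step 1: $B$ is a multiple of $A$.* Take $n=2$, a vector $p=p_1\notin\ker A$, any nonzero $q\perp Ap$, and $\hat q$ with $\langle Ap,\hat q\rangle=1$. For $N=0$,
$$\chi_\pm(\zeta)=\zeta^2\det P_0\pm2\zeta\langle Bp,q\rangle+1.$$
By Lemma 10, the sum of the roots is nonpositive for both signs, so $\langle Bp,q\rangle=0$. Since $q\perp Ap$ was arbitrary, $Bp=\beta(p)Ap$ for a scalar $\beta(p)$.

If $Ap$ and $A\hat p$ are independent, linearity gives $\beta(p)=\beta(p+\hat p)=\beta(\hat p)$. If they are nonzero and parallel, compare both with a third vector, which is possible because $\operatorname{rank}A\ge2$. Thus $\beta(p)$ is a constant $\beta$. The complement of $\ker A$ spans $\mathcal X$, so $B=\beta A$.

*Step 2: $K_1=K_2=0$.* Suppose that $K_1\ne0$. Choose $p_1\notin\ker K_1\cup\ker A$, then $p_2$ with $\kappa:=\langle p_1,K_1p_2\rangle\ne0$, and $\hat q$ with $\langle Ap_1,\hat q\rangle=1$. Subtracting a multiple of $p_1$ from $p_2$ does not change $\kappa$, so we may assume $\langle Ap_2,\hat q\rangle=0$. Since $\dim\mathcal Y\ge3$, there is $q\ne0$ orthogonal to $Ap_1$ and $Ap_2$.

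Apply the construction with $n=3$, and let $\Sigma$ be the symmetric part of $P_0$. Its diagonal entries are positive, by (5) with $n=1$. By Step 1, the antisymmetric part of $\zeta P_0\pm J_0$ is the cross product with $\omega=(0,\pm1,-\kappa\zeta)$.

For a symmetric $3\times3$ matrix $X$, one has $\det(X+\omega\times\cdot)=\det X+\omega^\top X\omega$. Taking $N=ww^\top$ with $w_3=0$, we get $\chi_\pm(\zeta)=\sum_{j=0}^3a_j\zeta^j$, where
$$a_3=\det\Sigma+\kappa^2\Sigma_{33}=\det P_0>0,\qquad a_2=w^\top\operatorname{adj}(\Sigma)w\mp2\kappa\Sigma_{23},\qquad a_1=\Sigma_{22},\qquad a_0=w_2^2.$$
By Lemma 10, $\chi_\pm=a_3(\zeta+r_0)(\zeta^2+r_1\zeta+r_2)$ with $r_0,r_1,r_2\ge0$. Therefore
$$a_2\ge0\qquad\text{and}\qquad a_1a_2\ge a_0a_3.$$
For $w=0$, the first inequality holds for both signs, so $\Sigma_{23}=0$. We may thus take for $w$ the second column of $\Sigma$. The second inequality becomes
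$$\Sigma_{22}^2\det\Sigma\ge\Sigma_{22}^2\big(\det\Sigma+\kappa^2\Sigma_{33}\big),$$
which is false. Hence $K_1=0$. Exchanging the two spaces, and replacing $A$ by $-A^*$, gives $K_2=0$.

*Step 3: the bound on $\beta$.* Return to the problem of Step 1 with a small $t\ne0$, for which $S=\{0\}$. The antisymmetric part of $P_t$ is $\beta tJ_0$, so
$$\det T_t=\frac{\det P_t}{\det(P_t+tJ_0)}=1-\frac{(1+2\beta)t^2}{\det(P_t+tJ_0)}.\tag{6}$$
If $P$ is admissible, then $T_t^k\to0$, and so $\det T_t<1$. In view of (5), this gives $\beta>-1/2$. ∎

## 3. Proof of Theorem 5

A prime denotes a backward difference: $p_k'=p_k-p_{k-1}$. The letters $c,C$ stand for positive constants that depend only on $Q,\beta,A,L_F,L_G$.

Fix $z^*\in S$. After a translation, and after subtracting affine functions from $f,g,F,G$, we may assume that $z^*=0$ and that these four functions are nonnegative and vanish at $0$. Next, replace $z_0$ by $0$ and $\varepsilon_1$ by $\varepsilon_1+Pz_0-\nabla H(z_0)$. The iterates with $k\ge1$ do not change, and $\|\varepsilon_1\|$ increases by at most $C\|z_0-z^*\|$. Extending all sequences by zero for $k\le0$, we have
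$$Qz_k'+u_k+v_{k-1}+J(z_k+\beta z_k')=\varepsilon_k\qquad(k\in\mathbb Z),\tag{7}$$
with $u_k\in\partial h(z_k)$ and $v_k=\nabla H(z_k)$.

Put $\beta^+=\max\{\beta,0\}$ and $r=\beta^+/(1+\beta^+)$. The *average* of a sequence $(p_k)$ is
$$\bar p_k=(1-r)\sum_{m\ge0}r^mp_{k-m},\qquad\text{so that}\qquad\bar p_k+\beta^+\bar p_k'=p_k.$$
For $\beta\le0$, it is the sequence itself. A *storage* is a nonnegative sequence that vanishes for $k\le0$.

The first lemma is the source of the threshold $-1/3$. Its inequality belongs to the family of Zames–Falb multiplier inequalities [13, 18].

**Lemma 11.** *Let $\beta\ge-1/3$, let $\psi$ be closed, proper and convex, and let $u_k\in\partial\psi(p_k)$ for all $k$, with $p_k=u_k=0$ for $k\le0$. There is a storage $(U_k)$ such that*
$$\langle\bar u_k',\bar p_k'+\beta\bar p_k''\rangle\ge U_k',\qquad\sum_kU_k\le C\sum_k\big(\|p_k'\|^2+\|u_k'\|^2\big).$$

*Proof.* The Bregman distances $D_{i,j}=\psi(p_j)-\psi(p_i)-\langle u_i,p_j-p_i\rangle$ are nonnegative, vanish for $i=j$, and satisfy
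$$\langle u_i-u_l,p_j'\rangle=D_{i,j-1}+D_{l,j}-D_{i,j}-D_{l,j-1}.\tag{8}$$

Suppose first that $\beta=-b\le0$. By (8),
$$\begin{aligned}\langle u_k',(1-b)p_k'+bp_{k-1}'\rangle&=(1-b)(D_{k,k-1}+D_{k-1,k})+b(D_{k,k-2}-D_{k,k-1}-D_{k-1,k-2})\\&\ge(1-2b)D_{k,k-1}-bD_{k-1,k-2}.\end{aligned}$$
Since $1-2b\ge b$, we can take $U_k=bD_{k,k-1}$.

Suppose now that $\beta>0$. The inner product to be bounded equals $(1-r)\langle u_k-\bar u_{k-1},p_k'\rangle$. Put $a_k=(1-r)\sum_{m\ge0}r^mD_{k-m,k}$. Take $i=j=k$ in (8), and average over $l=k-1-m$ with the weights $(1-r)r^m$. This gives
$$\langle u_k-\bar u_{k-1},p_k'\rangle=D_{k,k-1}+a_k/r-a_{k-1}\ge a_k',$$
so we can take $U_k=(1-r)a_k$.

In both cases, the bound on $\sum_kU_k$ follows from
$$\sum_k(D_{k,k-m}+D_{k-m,k})=\sum_k\langle u_k-u_{k-m},p_k-p_{k-m}\rangle\le\frac{m^2}2\sum_k\big(\|p_k'\|^2+\|u_k'\|^2\big).\tag{9}$$
∎

The explicit gradient is delayed by one step. The next lemma compensates for this with half of the Lipschitz constant.

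**Lemma 12.** *Let $\beta\ge-1/3$. There is a storage $(V_k)$ such that*
$$\big\langle\tfrac12\Lambda\bar z_k''+\bar v_{k-1}',\ \bar z_k'+\beta\bar z_k''\big\rangle\ge V_k',\qquad\sum_kV_k\le C\sum_k\|z_k'\|^2.$$

*Proof.* The two components can be treated separately. We consider the first, writing $L=L_F$ and, within this proof, $v_k=\nabla F(x_k)$. If $L=0$, then $v_k=0$ and there is nothing to prove. Otherwise, set
$$m_k=\bar v_k'/L,\qquad n_k=\bar x_k'-m_k,\qquad\xi_k=\bar x_k''+2m_{k-1}=(n_k+m_k)-(n_{k-1}-m_{k-1}).$$
The quantity to be bounded is $\frac L2I_k$, where $I_k=\langle\xi_k,\bar x_k'+\beta\bar x_k''\rangle$. Expanding the squares shows that
$$\begin{aligned}\langle\xi_k,\bar x_k'\rangle&=\tfrac12\|\xi_k\|^2+2\langle m_k,n_k\rangle+\tfrac12\big(\|n-m\|^2\big)_k',\\
\langle\xi_k,\bar x_k''\rangle&=\|n_k'\|^2+2\langle m_k,n_k'\rangle+\big(\|m\|^2\big)_k'\\
&=\|\xi_k\|^2-\|m_k+m_{k-1}\|^2+2\langle n_k,m_k'\rangle+\big(\|n-m\|^2-\|n\|^2\big)_k'.\end{aligned}$$
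Use the first expression for $\langle\xi_k,\bar x_k''\rangle$ if $\beta\ge0$, and the second if $\beta<0$. Discarding nonnegative terms, we obtain
$$I_k\ge\begin{cases}2\langle m_k,n_k+\beta n_k'\rangle+\big(\tfrac12\|n-m\|^2+\beta\|m\|^2\big)_k'&\text{if }\beta\ge0,\\[1mm]
2\langle n_k,m_k+\beta m_k'\rangle+\big((\tfrac12+\beta)\|n-m\|^2+|\beta|\|n\|^2\big)_k'&\text{if }\beta<0.\end{cases}$$
The sequences in parentheses are storages.

Since $F^*$ is $1/L$-strongly convex [3, Theorem 18.15], the function $\psi=F^*-\frac1{2L}\|\cdot\|^2$ is convex, and $x_k-v_k/L\in\partial\psi(v_k)$. Lemma 11 bounds the remaining inner product: we apply it to $\psi^*$ in the first case and to $\psi$ in the second. The estimate on $\sum_kV_k$ holds because $\|v_k'\|\le L\|x_k'\|$ and averaging does not increase $\ell^2$ norms. ∎

We can now construct the decreasing functional.

**Proposition 13.** *Under Assumption 4, there is a storage $(W_k)$ such that $W_k\ge c\|\bar z_k'\|^2$,*
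$$W_k'+c\|\bar z_k''\|^2\le C\|\bar\varepsilon_k'\|\big(\sqrt{W_k}+\sqrt{W_{k-1}}\big),\tag{10}$$
*and $\sum_kW_k\le C\sum_k(\|z_k'\|^2+\|u_k'\|^2)$.*

*Proof. Case (a).* Set $R=Q-\Lambda/2$ and $t_k=\bar z_k'+\beta\bar z_k''$. Averaging (7) and taking differences gives
$$R\bar z_k''+\bar u_k'+\big(\tfrac12\Lambda\bar z_k''+\bar v_{k-1}'\big)+Jt_k=\bar\varepsilon_k'.$$
Take the inner product with $t_k$, which removes $J$. By Lemmas 11 and 12, the sequence $W_k=\frac12\langle R\bar z_k',\bar z_k'\rangle+U_k+V_k$ satisfies
$$W_k'+(\tfrac12+\beta)\langle R\bar z_k'',\bar z_k''\rangle\le\langle\bar\varepsilon_k',t_k\rangle.$$
Since $t_k=(1+\beta)\bar z_k'-\beta\bar z_{k-1}'$, all the assertions follow.

*Case (b).* Here averaging is the identity. Working with the inner product $\langle Q\cdot,\cdot\rangle$, we may assume that $Q=I$ and that $J$ is antisymmetric with norm $s$. Write
$$d_k=z_k',\qquad\eta=\frac{3b-1}6\in\Big(0,\frac1{12}\Big),\qquad\kappa=\|I+(1-b)J\|=\sqrt{1+(1-b)^2s^2}.$$
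The hypothesis on $s$ is equivalent to $\eta\kappa<\frac16-\eta$.

Differencing (7) gives $d_k'+u_k'+J(d_k-bd_k')=\varepsilon_k'$. We multiply this by
$$t_k=d_k-bd_k'+\eta d_k''=(\tfrac23-\eta)d_k+\tfrac13d_{k-1}+\eta d_{k-2}.$$
Applying (8) to $h$ three times, we get
$$\langle u_k',t_k\rangle\ge(\tfrac13-\eta)(D_{k,k-1}+D_{k,k-2}-D_{k-1,k-2})-\eta D_{k-1,k-3}\ge U_k',$$
where now $U_k=(\frac13-\eta)D_{k,k-1}+\eta D_{k,k-2}$. Using $d_k-bd_k'=d_{k-1}+(1-b)d_k'$, the other two terms are
$$\begin{aligned}\langle d_k',t_k\rangle&=\tfrac12\big(\|d\|^2\big)_k'+(\tfrac16-\eta)\|d_k'\|^2-\eta\langle d_k',d_{k-1}'\rangle,\\
\langle J(d_k-bd_k'),t_k\rangle&=\eta\big(\langle Jd,d'\rangle\big)_k'-\eta(1-b)\langle Jd_k',d_{k-1}'\rangle.\end{aligned}$$
The last terms of these two lines add up to at least $-\frac{\eta\kappa}2(\|d_k'\|^2+\|d_{k-1}'\|^2)$. Hence
$$W_k=\tfrac12\|d_k\|^2+\eta\langle Jd_k,d_k'\rangle+\tfrac{\eta\kappa}2\|d_k'\|^2+U_k$$
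satisfies $W_k'+(\frac16-\eta-\eta\kappa)\|d_k'\|^2\le\langle\varepsilon_k',t_k\rangle$.

Finally, $s\le2\kappa$ and $\eta\kappa<1/6$ imply $\eta^2s^2<\eta\kappa$. Therefore $W_k\ge c(\|d_k\|^2+\|d_{k-1}\|^2)$, which yields (10). The bound on $\sum_kW_k$ follows from (9). ∎

It remains to combine $W_k$ with an energy of the kind used in [1, 10].

*Proof of Theorem 5.* Let $\mathcal E=\sum_k\|\varepsilon_k\|$, with the modified $\varepsilon_1$. Inequality (10) implies
$$\sqrt{W_k}\le\sqrt{W_{k-1}}+C\|\bar\varepsilon_k'\|.\tag{11}$$
As $\sum_k\|\bar\varepsilon_k'\|\le2\mathcal E$, we get $W_k\le C\mathcal E^2$. Summing (10), and using $z_k''=(1+\beta^+)\bar z_k''-\beta^+\bar z_{k-1}''$, we find
$$\sum_k\|z_k''\|^2\le C\mathcal E^2.\tag{12}$$

With our normalization, the primal-dual gap is $\Delta_k=h(z_k)+H(z_k)\ge0$. Put
$$\Theta_k=\langle u_k',z_k'\rangle+\langle v_k',z_k'\rangle.$$
This is the sum of the Bregman distances of $h$ and $H$ between $z_{k-1}$ and $z_k$, taken in both directions. Convexity therefore gives
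$$\langle u_k,z_k+\beta z_k'\rangle+\langle v_{k-1},z_{k-1}+(1+\beta)z_k'\rangle\ge(1+\beta)\Delta_k-\beta\Delta_{k-1}-C\Theta_k\ge\beta^+\Delta_k'-C\Theta_k.$$
Multiplying (7) by $z_k+\beta z_k'$, we see that $E_k=\frac12\langle Qz_k,z_k\rangle+\beta^+\Delta_k$ satisfies
$$E_k'+c\|z_k'\|^2\le C\Theta_k+C\|\varepsilon_k\|\big(\|z_k\|+\|z_{k-1}\|\big).\tag{13}$$

To control $\Theta_k$, take differences in (7):
$$Pz_k''+u_k'+v_{k-1}'+Jz_k'=\varepsilon_k'.\tag{14}$$
Multiply by $z_k'=z_{k-1}'+z_k''$. For every $\nu>0$, Young's inequality gives
$$\begin{aligned}\langle u_k',z_k'\rangle+\langle v_{k-1}',z_{k-1}'\rangle&=\langle\varepsilon_k'-Pz_k'',z_{k-1}'+z_k''\rangle-\langle v_{k-1}',z_k''\rangle\\&\le\nu\|z_{k-1}'\|^2+C_\nu\big(\|z_k''\|^2+\|\varepsilon_k'\|^2\big).\end{aligned}$$
Both terms on the left are nonnegative. Summing over $k\le n+1$ and using (12), we obtain
$$\sum_{k\le n}\Theta_k\le\nu\sum_{k\le n}\|z_k'\|^2+C_\nu\mathcal E^2.$$
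We insert this in the sum of (13), with $\nu$ small, to get
$$E_n+c\sum_{k\le n}\|z_k'\|^2\le C\mathcal E^2+C\mathcal E\max_{k\le n}\|z_k\|.$$
Since $E_n\ge c\|z_n\|^2$, it follows that $\sup_k\|z_k\|\le C\mathcal E$. Consequently, $\sum_k\|z_k'\|^2$ and $\sum_k\Theta_k$ are at most $C\mathcal E^2$. By (14), so is $\sum_k\|u_k'\|^2$, and Proposition 13 yields
$$\sum_kW_k\le C\mathcal E^2.\tag{15}$$

The vector $w_k=u_k+v_k+Jz_k$ belongs to $Mz_k$. By (7), it equals $\varepsilon_k-Pz_k'+v_k'$, so
$$\|w_k\|\le\|\varepsilon_k\|+C\|z_k'\|\le\|\varepsilon_k\|+C\big(\sqrt{W_k}+\sqrt{W_{k-1}}\big).\tag{16}$$

*Part i).* We have $w_k\to0$, so every weak cluster point of $(z_k)$ lies in $S$, by maximal monotonicity. Also, $0\le\Delta_k\le\langle w_k,z_k\rangle\to0$. The right-hand side of (13) is summable, so $E_k$ converges. Thus $\langle Q(z_k-z^*),z_k-z^*\rangle$ converges for every $z^*\in S$. Opial's lemma [3, Lemma 2.47] gives weak convergence.

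*Part ii).* Choose $j\in[k/2,k]$ with the smallest $W_j$, and iterate (11) from $j$ to $k$:
$$\sqrt{kW_k}\le\Big(2\sum_{j\ge k/2}W_j\Big)^{1/2}+C\sum_{j>k/2}\sqrt j\,\|\bar\varepsilon_j'\|.$$
The averaging weights decay geometrically, so $\sum_j\sqrt j\,\|\bar\varepsilon_j'\|\le C\sum_j\sqrt j\,\|\varepsilon_j\|$. Together with (15), this shows that $\sqrt{kW_k}$ tends to zero and is at most $C\sum_j\sqrt j\,\|\varepsilon_j\|$. We conclude by (16), taking for $z^*$ the projection of the original $z_0$ onto $S$. ∎

## 4. Proof of Theorem 6

Part i) follows from Theorems 3 and 5, because $Q=\alpha I$ satisfies Assumption 4 for large $\alpha$ whenever $\beta>-1/2$. Part ii) follows from the same theorems and part iii).

To prove iii), we construct iterates that turn by one third of a revolution at each step while moving outwards. Cycles through roots of unity were used in a similar spirit for the heavy ball method in [9].

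*The sequence.* Let $b=-\beta>1/3$. Choose $p_1,p_2\in\mathcal X$ such that $Ap_1,Ap_2$ are orthonormal. Identify each of the planes $\operatorname{span}\{p_1,p_2\}$ and $\operatorname{span}\{Ap_1,Ap_2\}$ with $\mathbb C$, using these bases. The coupling $\langle Ax,y\rangle$ becomes the Euclidean product $x\cdot y$. We set $f=+\infty$ and $g=+\infty$ outside the respective planes, so that the inclusion (1) only has to be checked against vectors in them.

Let $\omega=e^{2\pi i/3}$ and $\zeta=\rho\omega$ with $\rho>1$. Define
$$x_k=\zeta^k,\qquad y_k=-i\zeta^k\qquad(k\in\mathbb Z).$$
Then $z_k+\beta z_k'=(1-b+b/\zeta)z_k$. Set $\gamma=i(1-b+b/\zeta)$. In these coordinates, the error-free iteration is equivalent to
$$\gamma x_k+a_k\in\partial f(x_k),\qquad\gamma y_k+\hat a_k\in\partial g(y_k).\tag{17}$$
The terms $a_k,\hat a_k$ come from $-Qz_k'$. They are bounded by $C_0\|Q\|\rho^k$, where $C_0$ depends only on the chosen bases.

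At $\rho=1$ we have
$$\gamma=\tfrac{\sqrt3}2b+i\big(1-\tfrac32b\big).$$
The condition $|\arg\gamma|<\pi/3$ then reads $|1-\frac32b|<\frac32b$, which is exactly $b>1/3$. Fix $\rho>1$ close enough to $1$ for this condition to persist. Then
$$\mu:=\operatorname{Re}\gamma>0\qquad\text{and}\qquad\gamma\cdot\omega^m\le\mu\quad\text{for all }m\in\mathbb Z.$$

*The functions.* On the first plane, define
$$\ell_k(x)=\tfrac\mu2\rho^{2k}+(\gamma x_k+a_k)\cdot(x-x_k),\qquad f=\sup_{k\in\mathbb Z}\ell_k.$$
For every $m\ne0$,
$$\begin{aligned}\frac{\ell_{k+m}(x_{k+m})-\ell_k(x_{k+m})}{\rho^{2k}}&\ge\tfrac\mu2(\rho^{2m}-1)-\gamma\cdot(\zeta^m-1)-C_0\|Q\|(1+\rho^m)\\&\ge\tfrac\mu2(\rho^m-1)^2-C_0\|Q\|(1+\rho^m).\end{aligned}$$
Since $\inf_{m\ne0}(\rho^m-1)^2/(1+\rho^m)>0$, all these quantities are nonnegative once $\|Q\|$ is small. Hence $f(x_k)=\ell_k(x_k)$ for every $k$. Thus $f$ is closed, proper and convex, and it satisfies the first inclusion in (17).

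As $k\to-\infty$, we have $\ell_k\to0$ pointwise, so $f\ge0$. Moreover, $x_k\to0$ and $f(x_k)\to0$, so $f(0)=0$ by lower semicontinuity. The same construction with $(y_k,\hat a_k)$ produces $g$. Then $0\in S$, whereas the iterates $(z_k)_{k\ge0}$ grow like $\rho^k$. ∎

**Remark 14.** For $\mathcal X=\mathcal Y=\mathbb R^2$, $Q=I$ and $A=sI$, the same sequence leads to (17) with $a_k=\hat a_k=0$ and $\gamma=is(1-b+b/\zeta)-1+1/\zeta$. At $\rho=1$, the condition $|\arg\gamma|<\pi/3$ amounts to $s(3b-1)>\sqrt3$ and $s>2\sqrt3$. For $1/3<b<1/2$, divergence therefore occurs as soon as $s>\sqrt3/(3b-1)$. The bound in Assumption 4(b) is this value multiplied by $\sqrt{1-2b}/(1-b)$, a factor that tends to $\sqrt3/2$ as $b\downarrow1/3$.

## 5. Variable and constant coefficients

### 5.1 Approximating the coupling in the preconditioner

The obstruction in Step 1 of Section 2 persists for coefficients of the kind used in [10].

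**Proposition 15.** *Let $\operatorname{rank}A\ge2$, and replace $A$ in (3) by a bounded operator $B$ that is not a multiple of $A$. Suppose that the coefficients are positive, with*
$$\inf_k\beta_k>0,\qquad\sum_k1/\beta_k=\infty,\qquad\alpha_k/\beta_k\to0,\qquad\delta_k/\beta_k\to0.$$
*Then there are indicator functions $f,g$ of lines through the origin, and an initial point, such that the error-free iterates with $F=G=0$ satisfy $\|z_k\|\to\infty$.*

*Proof.* By the linear algebra at the end of Step 1, there are $p\notin\ker A$ and $q\perp Ap$ with $\langle Bp,q\rangle>0$. After a small perturbation of $q$, the numbers $\kappa=\langle Bp,q\rangle$ and $t=\langle Ap,q\rangle$ satisfy $0<-t<\kappa\inf_k\beta_k$.

Use (4) with $e_1=(p,0)$, $e_2=(0,q)$ and $N=0$. With $J_0=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, we have $[J]=tJ_0$ and $[P_k]=\kappa\beta_k(J_0+o(1))$. Hence
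$$\xi_k=\big(I+[P_k]^{-1}[J]\big)\xi_{k+1}=\Big(I-\frac{|t|}{\kappa\beta_k}\big(I+o(1)\big)\Big)\xi_{k+1}.$$
If $\xi_0\ne0$, no $\xi_k$ vanishes, and $\|\xi_k\|\le\big(1-\frac{|t|}{2\kappa\beta_k}\big)\|\xi_{k+1}\|$ for large $k$. The claim follows from $\sum_k1/\beta_k=\infty$. ∎

This holds however small $\|B-A\|$ is.

### 5.2 Optimality of the rate

No constant preconditioner improves on the exponent in Theorem 5, even when $A$ is fixed and well conditioned.

**Proposition 16.** *Let Assumption 2 hold, let $P$ be admissible, and let $F=G=0$. There is $c>0$ such that, for every large $k$, the error-free iteration satisfies $\operatorname{dist}(0,Mz_k)\ge c/\sqrt k$ for some $f,g$ and some $z_0$ with $\operatorname{dist}(z_0,S)=1$.*

*Proof.* Use the problem of Step 3 in Section 2, with $t=1/\sqrt k$. By (6), $\det T_t=1-\mathcal O(1/k)$, so $\|T_t^k\|\ge(\det T_t)^{k/2}\ge c$. The basis $e_1,e_2$ remains uniformly well conditioned as $t\to0$. Hence some $z_0$ of norm one gives $\|\xi_k\|\ge c$. Every $w\in Mz_k$ satisfies $(\langle e_i,w\rangle)_i=tJ_0\xi_k$, and therefore $\|w\|\ge c/\sqrt k$. ∎
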